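\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Are ResNets Provably as Good as Any Efficient Learner?}
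\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Residual networks (ResNets) are known to compete with linear predictors on arbitrary data, and recent work shows that learned features can beat all fixed features without distributional assumptions. We determine how far this advantage goes when the network, like a linear predictor, is allowed a fixed embedding of its input. We prove that for every polynomial-time learning algorithm there is a fixed \emph{affine} embedding on which two steps of gradient descent, applied to a randomly initialized convolutional ResNet of polynomial size, match the risk of that algorithm on every data distribution. A single embedding serves all short programs with a given time bound. More precisely, the trained network can reproduce any efficiently computable prediction rule on all training sets and test points at once, provided that the rule ignores the order of the examples and changes sign with the labels. Earlier universality theorems wire the algorithm into the architecture and the initial weights. Here the network depends on the algorithm only through its dimensions. In particular, gradient-trained ResNets learn parities under every distribution in polynomial time, while linear and kernel methods need exponential dimension even if their features are adapted to the input distribution.
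\end{abstract}

\section{Introduction}

A residual network is a composition of units $\bh\mapsto\bh+g(\bh)$, followed by an output layer. Setting every $g$ to zero leaves a linear predictor, so the units can only enlarge the set of functions that the network expresses. Whether training benefits from them is a harder question. \citet{shamir2018} asked whether ResNets are provably better than linear predictors, and proved that they are no worse: with one residual unit, and for any data distribution, every local minimum is at least as good as the best linear predictor.

This leaves open how much is gained. The strongest form of the comparison lets the linear predictor act on an arbitrary feature map $\phi(\bx)$, designed for the task but fixed before the data is seen. The limits of such predictors are well studied \citep{bendavid2002,kamath2020}. We ask the same question for ResNets. What can gradient descent learn, with no assumption on the distribution, if the linear predictor on top of $\phi$ is replaced by a randomly initialized residual network?

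We show that it can learn everything that is efficiently learnable. Our network has normalized residual units with $1\times1$ convolutions and a smooth activation such as GELU. Its hidden weights are Gaussian, and its remaining weights start at zero. All parameters are trained together by gradient descent on the empirical loss, with one step size. After one step, this network is exactly a linear predictor on fixed features. We prove that after two steps, with a suitable affine $\phi$, it can compute any polynomial-size circuit of the training set and the test point, up to two unavoidable symmetries (Thm.~\ref{thm:main}). Consequently, the benchmark of the best linear predictor can be replaced by that of the best efficient learning algorithm (Thm.~\ref{thm:risk}).

The proof uses the skip connections twice. During training, they carry the input unchanged to every unit, and carry the same backward signal to every unit. A single gradient step therefore installs nearly the same vector field in all the units, although their random weights differ, and constant parts of the embedded input determine that field. At prediction time, the skip connections act as a memory on which the field is iterated. We choose a quadratic field whose iteration reads off the training set and evaluates a circuit on it, correcting its own errors along the way.

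The embedding is engineered, and it contains the program to be executed. The result describes what this kind of training is capable of, and is not a model of typical training runs. However, a linear predictor given the same freedom remains exponentially weaker (Corollary~\ref{cor:parity}), so the gain is due to the residual units.

Sec.~\ref{sec:setting} defines the model, and Sec.~\ref{sec:main} states the main results. Sec.~\ref{sec:robust} treats small random initialization and finite precision, and lists the limitations. The proofs are in Sec.~\ref{sec:proofs}.

\subsection*{Related Work}

Shamir's theorem was extended to vector outputs by \citet{kawaguchi2019}, and to several units, under geometric conditions, by \citet{yun2019}. Strict advantages over kernel methods were first proved for particular families of distributions \citep{allenzhu2019,daniely2020,malach2021}. \citet{daniely2026} showed that layerwise training of ResNets learns deep hierarchies when intermediate labels are supplied. \citet{feldman2026} asked whether the advantage over linear models survives when learning must succeed under every input distribution. \citet{patel2026} showed that it does for statistical query algorithms. Distribution-free separations between learned and fixed features are given by \citet{barzilai2026} and, for ordinary SGD, in \citet{sgd2026}. Our aim is to go from separations to universality. We do not claim to subsume the architectures or training protocols of those papers.

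The closest results are the universality theorems of \citet{abbe2020} and \citet{abbe2021}: with sufficiently precise gradients, gradient methods can emulate any efficient learner. Their networks and initial weights are built from the circuit of that learner. The earlier approximation theorem of \citet{finn2018} also uses designed weights. For networks with symmetric random initialization, \citet{abbe2022} proved limitations of noisy gradient descent on the raw input. We are not aware of a previous theorem that emulates all efficient learners with a regular architecture and a random initialization.

Several of our ingredients have precedents. Designed inputs are used to control a network in adversarial reprogramming \citep{elsayed2019} and dataset distillation \citep{wang2018}, and \citet{chatziafratis2019} encode computations in the training sequence of online gradient descent. Reading a gradient update as a key--value memory is the viewpoint of \citet{irie2022}. Our error correction is in the style of \citet{vonneumann1956}.

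\section{Setting and Preliminaries}\label{sec:setting}

Vectors are written in bold, $\odot$ is the entrywise product, and scalar functions act entrywise. We write $\hat\bh=\bh/\norm{\bh}$ for Euclidean normalization, with $\hat{\mathbf 0}=\mathbf 0$. Constants, including those in $\poly(\cdot)$, depend only on the activation and the loss.

An input to the network is a list $\bz=(\bz_1,\ldots,\bz_P)$ of \emph{patches} in $\R^d$. The network has $L$ residual units of width $m$, with weights shared across patches:
\begin{equation}\label{eq:net}
\bh_{0,p}=\bz_p,\qquad
\bh_{l,p}=\bh_{l-1,p}+V_l\,\sigma(U_l\hat\bh_{l-1,p}),\qquad
N_\theta(\bz)=\sum_{p=1}^P\bw_p^\top\sigma(\bh_{L,p}).
\end{equation}
Here $U_l\in\R^{m\times d}$, $V_l\in\R^{d\times m}$, and $\theta$ collects all of $\bw_p,V_l,U_l$. As in the pre-activation design of \citet{he2016}, the normalization is inside the units, and an activation precedes the linear output layer. Without the units, the network is a linear predictor on the features $\sigma(\bz)$.

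\begin{assumption}\label{ass:act}
The activation $\sigma$ has bounded continuous first and second derivatives, $\sigma(0)=0<\sigma'(0)$, and $|\sigma(s)|+|\sigma'(s)|\le Ce^{s/2}$ for $s\le0$. For a standard Gaussian $G$, the numbers $\E[\sigma(G)]$, $\E[G\sigma(G)]$ and $\E[(G^2-1)\sigma(G)]$ are nonzero.
\end{assumption}

GELU and SiLU satisfy this. For the last condition, note that each equals $s/2$ plus an even function that is strictly increasing in $|s|$ and vanishes at $0$. The assumption implies that $\sigma$ attains a negative minimum on $(-\infty,0)$. We fix a minimizer $s_0$, so that $\sigma(s_0)<0$ and $\sigma'(s_0)=0$.

\begin{assumption}\label{ass:loss}
The loss of predicting $u$ on label $y$ is $\ell(yu)$, where $\ell'$ exists and is Lipschitz near $0$, and $\ell'(0)=-1$.
\end{assumption}

Up to scaling, this includes the logistic, exponential and hinge losses. It also includes the squared loss $\ell(yu)=\frac12(u-y)^2$.

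A sample is a list $S=((\bx_t,y_t))_{t=1}^k$ in $\{0,1\}^n\times\{\pm1\}$. We always take $k$ odd. The sample is \emph{consistent} if no point appears with both labels. Given an embedding $\phi:\R^n\to(\R^d)^P$, we run
\[
\theta_{i+1}=\theta_i-\eta\nabla F_S(\theta_i),\qquad
F_S(\theta)=\frac1k\sum_{t=1}^k\ell\big(y_tN_\theta(\phi(\bx_t))\big).
\]
In $\theta_0$, the entries of the $U_l$ are independent standard Gaussians, which is the usual scale for unit-norm inputs. The $V_l$ and $\bw_p$ are zero, as in \citet{zhang2019}.

\begin{definition}[Symmetric rule]
A \emph{rule} is a Boolean circuit that maps a sample $S$ and a point $\bx\in\{0,1\}^n$ to a number $A(S,\bx)\in[-1,1]$, written in binary. It is \emph{symmetric} if it does not depend on the order of $S$, and $A(-S,\bx)=-A(S,\bx)$, where $-S$ is $S$ with all labels flipped.
\end{definition}

The trained network necessarily has both symmetries, since $F_S$ ignores the order, and flipping the labels negates the iterates of $\bw$ and preserves the others.

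\section{Competitiveness with All Efficient Learners}\label{sec:main}

Our main theorem says that an efficient rule faces no obstacle besides these symmetries.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric rule, let $\epsilon\in(0,1)$, and let $K$ be an upper bound on $n$, $k$, $1/\epsilon$ and the size of $A$. There are dimensions $P,d,m,L\le\poly(K)$, numbers $\eta,\alpha\in[1/\poly(K),\poly(K)]$, and an affine embedding $\phi$ with coefficients bounded by $\poly(K)$, such that the following holds with probability at least $1-2^{-K}$ over the initialization.
\begin{itemize}
\item[(a)] For the squared loss, every sample $S$ and every $\bx\in\{0,1\}^n$ satisfy
\[
\left|N_{\theta_2}(\phi(\bx))-A(S,\bx)\right|~\le~\epsilon .
\]
\item[(b)] For any other loss satisfying Assumption~\ref{ass:loss}, every consistent $S$ and every $\bx$ satisfy the same inequality with $N_{\theta_2}/\alpha$ in place of $N_{\theta_2}$.
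\end{itemize}
\end{theorem}

The embedding is applied to each point separately, and is the same in training and testing. It does not depend on the data or on the initial weights. The network uses exactly as many examples as the rule does.

We now pass to risk, and remove the dependence of $\phi$ on the learner. For a distribution $\Dcal$ on $\{0,1\}^n\times\{\pm1\}$, let $F_\Dcal(f)=\frac12\E_\Dcal[(f(\bx)-y)^2]$. Fix a universal Turing machine, and let $\Acal_T$ be the set of its programs with at most $\log_2T$ bits. A program receives $T$ independent examples, $T$ random bits and a test point. It is stopped after $T$ steps, and its output is clipped to $[-1,1]$, with default value $0$. Write $\E[F_\Dcal(B)]$ for the expected risk of program $B$. Every polynomial-time learner belongs to $\Acal_T$ for a polynomially large $T$, and no symmetry is required of it.

\begin{theorem}\label{thm:risk}
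For all $n,T$ and $\epsilon\in(0,1)$, there are $k,P,d,m,L\le\poly(n,T,1/\epsilon)$, a step size $\eta$ and an affine embedding $\phi$ with the following property. With probability at least $1-2^{-T}$ over the initialization, for every distribution $\Dcal$, gradient descent on the squared loss satisfies
\[
\E_{S\sim\Dcal^k}\big[F_\Dcal(N_{\theta_2}\circ\phi)\big]~\le~\min_{B\in\Acal_T}\E[F_\Dcal(B)]+\epsilon .
\]
\end{theorem}

In particular, every class that is PAC learnable in polynomial time is learned by a gradient-trained ResNet of polynomial size, under every distribution. Linear predictors have no comparable property, as the following familiar class shows.

\begin{corollary}\label{cor:parity}
Let the label be a parity $y=(-1)^{\sum_{i\in I}x_i}$, where $I\subseteq\{1,\ldots,n\}$ is unknown.
\begin{itemize}
\item For a suitable $T=\poly(n,1/\epsilon)$, the network of Thm.~\ref{thm:risk} has, on the event of that theorem, expected risk at most $2\epsilon$ for every $I$ and every input distribution.
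\item Let the inputs be uniform. Let $\Lcal$ be a linear space of functions of dimension at most $r$, which may be random and may depend on the input distribution and the training inputs, but not on $I$ or the labels. Then for some $I$,
\[
\E\Big[\min_{f\in\Lcal}F_\Dcal(f)\Big]~\ge~\frac12\left(1-\frac{r}{2^n}\right).
\]
\end{itemize}
\end{corollary}

The zero predictor has risk $1/2$. The second item is a standard dimension bound \citep[see][]{kamath2020}. It covers $r$ fixed or random features, $r$ features learned without labels, and every kernel method with $r$ examples, with no restriction on norms. Parities also require dimension $2^{n/2}$ for exact sign representation \citep{forster2002}, and cannot be efficiently learned from statistical queries \citep{kearns1998}.

\section{Effects of Initialization and Precision}\label{sec:robust}

One might suspect that Thm.~\ref{thm:main} relies on exact zeros, or hides the sample in remote digits of the weights. In fact, it tolerates inverse polynomial errors.

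\begin{theorem}\label{thm:robust}
There is $\iota\ge1/\poly(K)$ such that Thm.~\ref{thm:main} remains true if the step size, each coefficient of $\phi$, each initial weight, and each entry of both gradients is changed arbitrarily by at most $\iota$.
\end{theorem}

Thus all layers may be initialized at random, provided that $V_l$ and $\bw_p$ are small, and $\Ocal(\log K)$ bits per entry suffice for the embedding and the gradients. For GELU and SiLU, our construction computes such an embedding from $A$ in polynomial time. Some precision is necessary, since gradient descent with sufficiently coarse gradients can be simulated by statistical queries \citep{abbe2021}.

\begin{remark}[Limitations]
The guarantee concerns the second iterate, and we claim nothing about later ones. The polynomials have large degree. The proof uses weight sharing, and it uses the fact that the last activation is not monotone. We leave open whether universality holds if that activation is a ReLU or is omitted, as it is in \citet{shamir2018}. We also do not address the literal model of \citet{feldman2026}, which has a fully connected ReLU network acting on the raw input.
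\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Thm.~\ref{thm:main}}

We may assume that $K$ is an integer exceeding a large constant. We treat both cases together, with
\[
\text{(a)}\quad a=3K^2,\quad\beta=\frac{\sigma(s_0)}{\sigma'(0)\,a(2-a)};\qquad\qquad
\text{(b)}\quad a=0,\quad\beta=-K^{-4}.
\]
In both cases $|\beta|=\Theta(K^{-4})$. In case (b), all samples below are consistent. Put $\lambda=1-a$ and $\bar y=\frac1k\sum_ty_t$. Since $k$ is odd, $|\bar y|\ge1/k$. The network will have access to the sample through $|\bar y|$ and the signed measure
\begin{equation}\label{eq:nu}
\nu(H)=\sum_{t:\,\bx_t\in H}\frac{y_t-a\bar y}{\lambda k\bar y},\qquad H\subseteq\{0,1\}^n,
\end{equation}
which has total mass $1$. We first show that these determine the sample, and that a noisy quadratic iteration can compute $A$ from them. We then construct an embedding that makes the residual units carry out that iteration.

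\subsubsection*{Recovering the sample}

\begin{lemma}\label{lem:decode}
There is a list of $\poly(K)$ halfspaces $H=\{\bx:\bb^\top\bx\le b_0\}$, depending only on $n,k$ and with integer coefficients bounded by $\poly(K)$, such that $S$ can be computed in polynomial time from $|\bar y|$ and the values $\nu(H)$, up to reordering and flipping all labels.
\end{lemma}

\begin{proof}
Flipping all labels preserves $\nu$, so assume $Y=k\bar y>0$. Let $n_\bx$ be the multiplicity of a sample point $\bx$, and $d_\bx$ the sum of its labels. In case (a),
\[
\frac{k(a-1)}{a}\,\nu(\{\bx\})=n_\bx-\frac{kd_\bx}{aY},\qquad\left|\frac{kd_\bx}{aY}\right|\le\frac13 .
\]
Rounding gives $n_\bx$, and then $d_\bx$. In case (b), $d_\bx=Y\nu(\{\bx\})$ and $n_\bx=|d_\bx|$. In both cases every sample point has nonzero mass, and it suffices to recover $\nu$.

Choose a prime $q\in(nk^2,2nk^2]$. For $u\in\{0,\ldots,q-1\}$, let $\bb_u=(1,u,\ldots,u^{n-1})\bmod q$. For distinct $\bx,\bx'$, the expression $\bb_u^\top(\bx-\bx')$ is, modulo $q$, a nonzero polynomial in $u$ of degree less than $n$. Hence for some $u$ the map $\bx\mapsto\bb_u^\top\bx$ is injective on the sample points.

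Use the halfspaces with $\bb=2\bb_u+\be_i$ and $-1\le b_0\le2nq$, for all $u,i$. Differences of their masses give the mass of every set $\{\bx:\bb_u^\top\bx=c,\ x_i=c'\}$. Select a $u$ that maximizes the number of $c$ for which $\{\bx:\bb_u^\top\bx=c\}$ has nonzero mass. The maximum is the number of distinct sample points, so this $u$ is injective on them. Each such level set therefore contains exactly one sample point, and splitting it according to $x_i$ reveals the $i$-th bit of that point.
\end{proof}

\subsubsection*{Computing with a noisy quadratic iteration}

We use states $\bv\in\R^J$. The first $n$ coordinates hold the test point, and the others are called \emph{gates}.

\begin{lemma}\label{lem:dyn}
There are $J,L\le\poly(K)$, a tolerance $\zeta\ge1/\poly(K)$, and the following data for each gate $j\in\{n+1,\ldots,J\}$, all independent of $S$ and $\bx$: a polynomial $q_j$ of degree at most two in $v_1,\ldots,v_{j-1}$ with coefficients bounded by $\poly(K)$, a number $\chi_j\in\{0,1\}$, and possibly a halfspace $H_j$ from Lemma~\ref{lem:decode}. Put $\nu_j=\nu(H_j)/(20k)$ if the gate has a halfspace, and $\nu_j=0$ otherwise. Suppose that $|\gamma-\bar y^2/2|\le\zeta$, and that $\bv^0,\ldots,\bv^L$ satisfy:
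\begin{itemize}
\item[(i)] $|v^l_i+Kx_i|\le\zeta$ for all $i\le n$ and all $l$;
\item[(ii)] $|v^0_j|\le\zeta$ for $n<j<J$, and $|v^0_J|\le K$;
\item[(iii)] whenever $l<L$ and $\norm{\bv^l}_\infty\le2K$, every gate obeys
\[
\left|v_j^{l+1}-v_j^l-\gamma\big(q_j(\bv^l)+\nu_j-\chi_jv_j^l\big)\right|\le\zeta .
\]
\end{itemize}
Then $|v_J^L/\beta-A(S,\bx)/\bar y|\le K^{-2}$.
\end{lemma}

\begin{proof}
Call $q_j+\nu_j$ the \emph{target} of gate $j$. All gates but one have $\chi_j=1$. Let $\psi(v)=1-v^2$ and $\omega=(\sqrt5-1)/2$. A \emph{restorer} consists of two consecutive gates, each with target $\psi$ of its predecessor.

\emph{Construction.} Let $\Gamma$ be the set of rationals in $[-2k,2k]$ with denominator at most $4K^4$. It has polynomial size and inverse polynomial spacing. By \eqref{eq:nu}, it contains every $\nu(H)$. It also contains $1/(2-\bar y^2/2)$, which determines $|\bar y|$. The gates are as follows.
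\begin{enumerate}
\item For each $i\le n$, a gate with target $-v_i/K$.
\item A gate $j_1$ with target $1$, and a gate $j_2$ with target $(1-v_{j_1})^2$ and $\chi_{j_2}=0$.
\item For every midpoint $\mu$ of consecutive elements of $\Gamma$, a \emph{comparator} with target $\omega+(v_{j_2}-\mu)/(20k)$, and for each halfspace $H$ a comparator with target $\omega+(\nu(H)-\mu)/(20k)$. Each comparator is followed by $\lceil C'\log K\rceil$ restorers, for a large constant $C'$.
\item A NAND circuit that reads the gates of item 1 and the ends of the chains of item 3. Given the bits of $\bx$ and the outcomes of the comparisons, it computes the binary digits of $k+A(S,\bx)/\bar y\in[0,2k]$ to accuracy $K^{-3}$. This quantity is invariant under reordering and flipping $S$, so by Lemma~\ref{lem:decode} polynomial size suffices. Each NAND is a gate with target $1-vv'$, followed by a restorer. Each output digit passes through $\lceil C'\log K\rceil$ more restorers.
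\item Gate $J$, with target $\beta(\sum_i2^iv_{(i)}-k)$, where $v_{(i)}$ is the restored digit of place value $2^i$.
\end{enumerate}
Put $\xi=4k^2\zeta$, $L_0=\lceil4k^2\ln(4K/\xi)\rceil$ and $L=JL_0$. The gates do not depend on $\zeta$, and $L$ depends on it logarithmically. We can thus make $L\xi$ smaller than any prescribed inverse polynomial in $K$, with $\zeta\ge1/\poly(K)$. We use this freely. In particular $\xi\le10^{-4}$, so $\gamma\in[1/(4k^2),1]$. When $\chi_j=1$, condition (iii) says that
\begin{equation}\label{eq:relax}
v_j^{l+1}=(1-\gamma)v_j^l+\gamma\big(q_j(\bv^l)+\nu_j+e\big)\qquad\text{for some }|e|\le\xi .
\end{equation}

\emph{The states stay bounded.} We argue by induction on $l$. As long as (iii) has applied, $1-v_{j_1}^l$ is within $2\xi$ of $(1-\gamma)^l$. Summing a geometric series gives
\begin{equation}\label{eq:meter}
\left|v_{j_2}^l-\frac{1-(1-\gamma)^{2l}}{2-\gamma}\right|\le7L\xi .
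\end{equation}
By \eqref{eq:relax}, each other gate lies in the convex hull of its initial value and its past perturbed targets. Hence the following ranges are preserved: $[-0.03,1.03]$ for NAND gates, $[-0.07,1.001]$ for first gates of restorers, $[-K,K]$ for gate $J$, and $[-0.01,1.01]$ for all the others. So $\norm{\bv^l}_\infty\le2K$ throughout, and (iii) always applies.

\emph{The gates settle.} Say that gate $j$ \emph{settles} in an interval if it lies there for all $l\ge jL_0$. We have $(1-\gamma)^{L_0}\le\xi/(4K)$. Thus, by \eqref{eq:relax}, if $\chi_j=1$ and the target lies in an interval from time $(j-1)L_0$ on, then the gate settles within $2\xi$ of that interval. We apply this to the gates in order.

The gates of item 1 settle within $0.01$ of the bits of $\bx$. By \eqref{eq:meter}, gate $j_2$ settles within $9L\xi$ of $1/(2-\bar y^2/2)$. So each comparator settles within $3L\xi$ of a number $v\in[0,1]$ with $|v-\omega|\ge1/\poly(K)$, where $v>\omega$ exactly when the element of $\Gamma$ being tested exceeds $\mu$. Now
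\[
\psi(\psi(v))-v=v(1-v)(v+1+\omega)(v-\omega).
\]
The exact iterates of $\psi\circ\psi$ therefore stay in $[0,1]$ and move monotonically away from $\omega$. While they are in $[0.005,0.995]$, their distance from $\omega$ grows by a factor of at least $1.004$ per iteration. After $\lceil C'\log K\rceil$ iterations they are within $0.005$ of the correct bit. Each gate in the chain turns a deviation $e$ from the exact iterate into at most $3e+2\xi$. The final deviation is thus $\poly(K)L\xi\le0.005$. Hence all inputs of the NAND circuit settle within $0.01$ of the correct bits.

A NAND gate with such inputs settles within $0.021$ of the correct bit. If the input of a restorer settles within $e\le0.021$ of a bit, its output settles within
\[
\max\big\{(2e+e^2+2\xi)^2+2\xi,\ \ 2(e^2+2\xi)+(e^2+2\xi)^2+2\xi\big\}~\le~e/4+7\xi~\le~0.01
\]
of that bit. The two terms correspond to the bits $1$ and $0$. By induction the whole circuit is evaluated correctly, and the last restorers reduce the error of each digit to $K^{-5}+10\xi$. The place values sum to at most $4k$, so
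\[
|v_J^L/\beta-A(S,\bx)/\bar y|~\le~K^{-3}+4k(K^{-5}+10\xi)+2\xi/|\beta|~\le~K^{-2}.\qedhere
\]
\end{proof}

\subsubsection*{The kernel of a random unit}

For unit vectors $\bu,\bu'$, let $\kappa^{(l)}(\bu,\bu')=\frac1m\sigma(U_l\bu)^\top\sigma(U_l\bu')$. Its expectation is $\kappa(\bu^\top\bu')$, where $\kappa(s)=\sum_{i\ge0}\kappa_is^i$ and $\kappa_i$ is the square of the $i$-th normalized Hermite coefficient of $\sigma$ \citep{daniely2016}. Assumption~\ref{ass:act} gives $\kappa_0,\kappa_1,\kappa_2>0$, and so $\kappa(1)>\kappa(-1)$. Also, $\kappa$ is Lipschitz on $[-1,1]$, because $\sum_ii\kappa_i=\E[\sigma'(G)^2]$ is finite.

\begin{lemma}\label{lem:kernel}
Suppose $m\ge C'(d+L+K)^4$ for a large constant $C'$. With probability at least $1-2^{-K}$, for all $l\le L$ and all unit $\bu,\bu'$,
\[
\norm{U_l}\le3\sqrt m\qquad\text{and}\qquad|\kappa^{(l)}(\bu,\bu')-\kappa(\bu^\top\bu')|\le2m^{-1/3}.
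\]
\end{lemma}

\begin{proof}
The spectral norm bound fails with probability at most $2e^{-m/2}$ for each $l$. When it holds, $\kappa^{(l)}$ is $\Ocal(1)$-Lipschitz in each argument. For fixed arguments, $\kappa^{(l)}$ is an average of $m$ independent variables of sub-exponential norm $\Ocal(1)$. By Bernstein's inequality, it deviates from its mean by more than $m^{-1/3}$ with probability at most $2\exp(-cm^{1/3})$. Take a union bound over $l$ and over pairs from a $1/m$-net of the sphere of size at most $(3m)^d$.
\end{proof}

We condition on this event. The rest of the proof is deterministic and holds for all $S$ and $\bx$.

\subsubsection*{The embedding}

Take $J,L,\zeta$ from Lemma~\ref{lem:dyn}, and let $d=J+2$, with coordinates named $0,*,1,\ldots,J$. We use two large parameters $M=K^{C_1}$ and $m=M^{C_2}$, where the integer constant $C_1$ is chosen first and $C_2$ second. The notation $\Ocal_K(\cdot)$ hides a fixed polynomial in $K$, independent of $C_1,C_2$. The notation $\Ocal_M(\cdot)$ hides a fixed polynomial in $M$, independent of $C_2$. Set
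\[
\eta=\begin{cases}a/\sigma(s_0)^2&\text{in case (a)}\\1/M&\text{in case (b),}\end{cases}\qquad
\alpha=\eta\,\sigma(s_0)\sigma'(0)(2-a)\beta,\qquad
\Delta=\frac{1}{2\lambda\eta^2m}.
\]
Then $\alpha=1$ in case (a), $\alpha=\Theta(K^{-4}/M)$ is positive in case (b), and $\Delta=\Ocal_M(1/m)$.

Call an entry of a patch \emph{silent} if, for every $\bx\in\{0,1\}^n$, it is either $0$ or at most $-K$. Its activation has absolute value at most $Ce^{-K/2}$. This is at most $m^{-10}$ for large $K$, since $m=\poly(K)$. The embedding $\phi(\bx)$ has four kinds of patches.

\emph{The query.} This is the single patch $-M\be_0-K\sum_{i\le n}x_i\be_i+s_0\be_J$.

\emph{Sensors.} Put $c_0=1/(20k(\kappa(1)-\kappa(-1)))$ and $\delta=\Delta c_0/\sigma'(0)^2$. For each gate $j$ with a halfspace $H_j=\{\bx:\bb^\top\bx\le b_0\}$, include the patch
\[
\delta\be_j-|\delta|\sqrt M\,\big(b_0+\tfrac12-\bb^\top\bx\big)\be_0 .
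\]
Its direction is within $\Ocal(M^{-1/2})$ of $-\be_0$ if $\bx\in H_j$, and of $\be_0$ otherwise.

\emph{Leaks.} For each gate with $\chi_j=1$, include the patch $\tau\be_j$, where
\begin{equation}\label{eq:tau}
\sigma(\tau)\sigma'(\tau)=\delta':=|\Delta|M/\kappa_1,\qquad\sgn(\tau)=-\sgn(\lambda).
\end{equation}
If $\lambda<0$, there is a solution $\tau=\Theta(\delta')$, because $\sigma(s)\sigma'(s)=\sigma'(0)^2s+\Ocal(s^2)$. If $\lambda>0$, note that $\sigma\sigma'=(\sigma^2/2)'$ tends to $0$ at $-\infty$ and is positive somewhere to the left of $s_0$. For large $m$, \eqref{eq:tau} therefore has a leftmost negative solution, which we take. The tail bound in Assumption~\ref{ass:act} gives $|\tau|=\Ocal(\log m)$ and
\[
\sigma(\tau)^2=2\int_{-\infty}^\tau\sigma\sigma'~\le~2\int_{-\infty}^0\min\{\delta',C^2e^s\}\,ds~=~\Ocal\big(\delta'\log(1/\delta')\big).
\]
In both cases $\sigma(\tau)=\Ocal_M(m^{-1/3})$.

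\emph{Instructions.} An instruction for gate $j$ is a pair $(c,\bu)$, where $c=\Ocal_M(1)$, and $\bu$ is a unit vector with $u_j=0$ whose nonzero entries are at most $-1/3$. Its patch is
\[
3K\bu+\frac{\Delta c}{\sigma'(0)^2}\,\be_j ,
\]
which has direction $\bu+\Ocal_M(1/m)$. We associate with it the function $c\,\kappa(\bu^\top\hat\bh)$.

To choose the instructions for gate $j$, start from $q_j(\bh)$. Subtract the constant $\sgn(\lambda)M\kappa_0/\kappa_1$ if the gate has a leak, and the constant $c_0\kappa(-1)$ if it has a sensor. Call the result $\tilde q_j(\bh)$. By polarization, it is a linear combination of $1$, $\bu^\top\bh$ and $(\bu^\top\bh)^2$, where $\bu$ ranges over $-\be_i$ and $-(\be_i+\be_{i'})/\sqrt2$ for distinct $i,i'\in\{1,\ldots,j-1\}$. The nonconstant terms have coefficients $\Ocal_K(1)$. With $\bu'=(\bu-\sqrt3\,\be_*)/2$, make the replacements
\begin{equation}\label{eq:replace}
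\begin{aligned}
1&~\longrightarrow~\frac1{\kappa_0}\,\kappa(-\be_*^\top\hat\bh),\\
\bu^\top\bh&~\longrightarrow~\frac{M}{\kappa_1}\left[\kappa(\bu^\top\hat\bh)-\kappa(-\be_*^\top\hat\bh)\right],\\
(\bu^\top\bh)^2&~\longrightarrow~\frac{2M^2}{\kappa_2}\left[\kappa(\bu^\top\hat\bh)-2\kappa(\bu'^\top\hat\bh)+\kappa(-\be_*^\top\hat\bh)\right].
\end{aligned}
\end{equation}
Every resulting term is the function of a valid instruction, and we include its patch. Let $Q_j(\bh)$ be the sum of these functions.

This defines an affine $\phi$ with $P=\Ocal_K(1)$ patches, none of which vanishes on $\{0,1\}^n$. Apart from coordinate $J$ of the query, which equals $\sigma(s_0)$,
\begin{equation}\label{eq:small}
\text{the entries of }\sigma(\phi(\bx))\text{ have total norm }\Ocal_M(m^{-1/3}).
\end{equation}

\subsubsection*{The two gradient steps}

Write $\bz_{p,t}$ for patch $p$ of $\phi(\bx_t)$. At $\theta_0$ we have $\bw=\mathbf 0$, so the first step changes only $\bw$, to
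\[
\bw_p^{(1)}=\frac\eta k\sum_ty_t\,\sigma(\bz_{p,t}).
\]
By \eqref{eq:small}, $N_{\theta_1}(\phi(\bx_t))=\eta\sigma(s_0)^2\bar y+\Ocal_M(m^{-1/3})$. In both cases it follows that
\begin{equation}\label{eq:res}
r_t:=-y_t\,\ell'\big(y_tN_{\theta_1}(\phi(\bx_t))\big)=y_t-a\bar y+\Ocal(1/M).
\end{equation}
Let $\bar r$ be the average of the $r_t$, and define
\[
\gamma=\frac{\bar y\,\bar r}{2\lambda}=\frac{\bar y^2}{2}+\Ocal(1/M),\qquad\pi_t=\frac{r_t}{k\bar r}.
\]
The $\pi_t$ sum to $1$, and are within $\Ocal_K(1/M)$ of the weights in \eqref{eq:nu}.

At $\theta_1$ all the $V_l$ are still zero. So the gradient in $U_l$ vanishes, every unit receives $\bz_{p,t}$, and the Jacobian of every unit is the identity. The second step gives
\[
\bw_p^{(2)}=\frac\eta k\sum_t(y_t+r_t)\,\sigma(\bz_{p,t}),\qquad
V_l^{(2)}=\frac\eta k\sum_{p,t}r_t\big(\bw_p^{(1)}\odot\sigma'(\bz_{p,t})\big)\,\sigma(U_l\hat\bz_{p,t})^\top .
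\]
Thus unit $l$ of the trained network adds to a nonzero state $\bh$ the vector
\begin{equation}\label{eq:field}
g_l(\bh)=\frac{\eta m}{k}\sum_{p,t}r_t\big(\bw_p^{(1)}\odot\sigma'(\bz_{p,t})\big)\,\kappa^{(l)}(\hat\bz_{p,t},\hat\bh).
\end{equation}

We evaluate this sum entry by entry. All silent entries together contribute $\Ocal(1/m)$. The entries of the sensors in coordinate $0$ have size $\Ocal_K(|\Delta|\sqrt M)$, so they contribute $\Ocal_K(\sqrt M)$ to that coordinate. Every remaining entry is independent of $\bx$. Since $\eta^2m\bar y\bar r=\gamma/\Delta$, such an entry $s$ of patch $p$ contributes
\begin{equation}\label{eq:entry}
\gamma\,\frac{\sigma(s)\sigma'(s)}{\Delta}\sum_t\pi_t\,\kappa^{(l)}(\hat\bz_{p,t},\hat\bh)
\end{equation}
to its own coordinate. The ratio $\sigma(s)\sigma'(s)/\Delta$ equals $0$ for the entry $s_0$ of the query, $c_0+\Ocal_M(1/m)$ for a sensor, $\sgn(\lambda)M/\kappa_1$ for a leak, and $c+\Ocal_M(1/m)$ for an instruction $(c,\bu)$. In particular, for \emph{every} $\bh$,
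\begin{equation}\label{eq:global}
\norm{g_l(\bh)}=\Ocal_M(1),\qquad g_l(\bh)_0=\Ocal_K(\sqrt M),\qquad g_l(\bh)_i=\Ocal(1/m)\ \text{ for }i\in\{*,1,\ldots,n\}.
\end{equation}

\subsubsection*{The forward pass of the trained network}

Fix a test point $\bx$. Let $\bh^l$ be the state of its query patch after $l$ units, and let $\bv^l$ consist of coordinates $1,\ldots,J$ of $\bh^l$. We verify the hypotheses of Lemma~\ref{lem:dyn}. The condition on $\gamma$ holds for large $M$. Condition (ii) holds by construction, and (i) follows from \eqref{eq:global}. That equation also gives $h_0^l=-M+\Ocal_K(\sqrt M)$ and $h_*^l=\Ocal_K(1/m)$.

For (iii), suppose that $\norm{\bv^l}_\infty\le2K$, and write $\bh=\bh^l$. Then
\[
\norm{\bh}=M\big(1+\Ocal_K(M^{-1/2})\big),\qquad\hat\bh=-\be_0+\Ocal_K(1/M).
\]
Let $\approx$ denote equality up to $\Ocal_K(M^{-1/2})+\Ocal_M(m^{-1/3})$. By Lemma~\ref{lem:kernel}, we may replace $\kappa^{(l+1)}$ by its expectation in \eqref{eq:entry}. Coordinate $j$ of $g_{l+1}(\bh)$ then has the following three parts.

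The instructions contribute $\approx\gamma Q_j(\bh)$. For the vectors in \eqref{eq:replace}, put $s=\bu^\top\hat\bh=\Ocal_K(1/M)$. Up to $\Ocal_K(1/m)$, we have $\bu'^\top\hat\bh=s/2$ and $\be_*^\top\hat\bh=0$. Moreover,
\[
\kappa(s)-\kappa(0)=\kappa_1s+\Ocal(s^2),\qquad
\kappa(s)-2\kappa(s/2)+\kappa(0)=\tfrac12\kappa_2s^2+\Ocal(|s|^3),
\]
and $Ms=\bu^\top\bh+\Ocal_K(M^{-1/2})$. Hence $Q_j(\bh)\approx\tilde q_j(\bh)$.

A leak has direction $-\sgn(\lambda)\be_j$, so it contributes
\[
\approx~\gamma\,\sgn(\lambda)\frac{M}{\kappa_1}\,\kappa\!\left(-\sgn(\lambda)\frac{h_j}{\norm{\bh}}\right)~\approx~\gamma\left(\sgn(\lambda)\frac{M\kappa_0}{\kappa_1}-h_j\right).
\]

For a sensor, $\hat\bz_{p,t}^\top\hat\bh$ is within $\Ocal_K(M^{-1/2})$ of $1$ if $\bx_t\in H_j$, and of $-1$ otherwise. So it contributes
\[
\approx~\gamma c_0\Big(\kappa(-1)+\big(\kappa(1)-\kappa(-1)\big)\nu(H_j)\Big)~=~\gamma\big(c_0\kappa(-1)+\nu_j\big).
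\]

The two extra constants are those subtracted in $\tilde q_j$. Adding the three parts gives
\[
g_{l+1}(\bh)_j~\approx~\gamma\big(q_j(\bv^l)+\nu_j-\chi_jv^l_j\big).
\]
Taking $C_1$ and then $C_2$ large makes the error at most $\zeta$, which is (iii). Lemma~\ref{lem:dyn} now yields $h_J^L=\beta\big(A(S,\bx)/\bar y+\Ocal(K^{-2})\big)$. Since $|\beta|k^2=\Ocal(K^{-2})$, a Taylor expansion gives
\[
\sigma(h_J^L)=\sigma'(0)\beta\big(A(S,\bx)/\bar y+\Ocal(K^{-2})\big).
\]
By \eqref{eq:res}, the output weight of this entry is $\eta\sigma(s_0)\big((2-a)\bar y+\Ocal(1/M)\big)$. All other output weights have total norm $\Ocal_M(m^{-1/3})$ by \eqref{eq:small}. The final states of all patches have norm $\Ocal_M(1)$ by \eqref{eq:global}, whatever their trajectories. Therefore
\[
\frac1\alpha N_{\theta_2}(\phi(\bx))=A(S,\bx)+\Ocal(K^{-2})+\Ocal_K(1/M)+\Ocal_M(m^{-1/3}).
\]
The error is at most $1/K\le\epsilon$, which proves the theorem.\hfill$\square$

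\subsection{Proof of Thm.~\ref{thm:risk}}

We build one symmetric rule that competes with all of $\Acal_T$, using the standard devices of program enumeration and derandomization by sampling.

The \emph{mirror} of a program runs it on flipped labels and negates the result. Let $A_0$ run each program of $\Acal_T$ and its mirror on the first $T$ examples. Among these at most $4T$ predictors, it selects the one with least squared loss on $\Ocal(\epsilon^{-2}\log(2T/\epsilon))$ further examples. Choose the total number $k$ of examples to be odd. Write $F^*=\min_{B\in\Acal_T}\E[F_\Dcal(B)]$. By Hoeffding's inequality, $A_0$ has expected risk at most $F^*+\epsilon/4$, both on $\Dcal$ and on $\Dcal$ with flipped labels.

Let $\bar A(S,\bx)$ be the mean prediction of $A_0$ over its random bits and a uniformly random ordering of $S$. By Jensen's inequality, it obeys the same two bounds. Draw $R$ independent pairs of a bit string and a permutation, where $R=\Theta(nk/\epsilon^2)$ is a power of two. Let $A_1$ sort $S$, apply $A_0$ with each pair, and average the predictions. There are $2^{k(n+1)+n}$ possible inputs. By Hoeffding's inequality and a union bound, some draw gives $|A_1-\bar A|\le\epsilon/12$ on all of them. Fix this draw, and define
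\[
A(S,\bx)=\tfrac12\big(A_1(S,\bx)-A_1(-S,\bx)\big).
\]
This is a symmetric rule of size $\poly(n,T,1/\epsilon)$, independent of $\Dcal$.

Changing a prediction in $[-1,1]$ by at most $\epsilon/12$ changes its squared loss by at most $\epsilon/4$. By convexity, $A$ therefore has expected risk at most $F^*+\epsilon/2$. Apply Thm.~\ref{thm:main}(a) with accuracy $\epsilon/12$ and $K\ge T$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:parity}}

Gaussian elimination finds a parity consistent with the sample. There are $2^n$ parities, so $\Ocal((n+\log(1/\epsilon))/\epsilon)$ examples give expected risk at most $\epsilon$ under every distribution. The first item now follows from Thm.~\ref{thm:risk}.

Under the uniform distribution, the parities form an orthonormal basis. The squared norms of their projections onto $\Lcal$ thus sum to at most $r$, and their average squared distance from $\Lcal$ is at least $1-r/2^n$. The law of $\Lcal$ does not depend on $I$. Taking expectations and choosing the worst $I$ proves the second item.\hfill$\square$

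\subsection{Proof of Thm.~\ref{thm:robust}}

Work on the event of Lemma~\ref{lem:kernel}. Every patch has norm between $1/\poly(m)$ and $\poly(m)$. The unperturbed $\theta_0$ and $\theta_1$ have norm at most $\poly(m)$, and have $V_l=0$. Consider parameters within a sufficiently small $1/\poly(m)$ distance of either one, and inputs equally close to the embedded sample. There, each unit moves a state by at most a $1/(2L)$ fraction of its initial norm, and has Jacobian within $1/L$ of the identity. So the states stay away from the singularity of the normalization, and all products of Jacobians are bounded. The second derivatives of each unit are at most $\poly(m)$. In case (b), the outputs also stay in the region where $\ell'$ is Lipschitz. Hence, on both neighborhoods, $\nabla F_S$ is a $\poly(m)$-Lipschitz function of the parameters and the embedded sample.

The perturbations therefore change $\theta_2$ by at most $\poly(m)\iota$. Since the units normalize their inputs, each $g_l(\bh)$ changes by at most $\poly(m)\iota$, uniformly in $\bh$. Choose $\iota=1/\poly(m)$ so that the changes in $g_l$, in $\bw^{(2)}$ and in $\phi(\bx)$ are all at most $1/m$. Then \eqref{eq:global} and the analysis of the forward pass apply unchanged, as they already allow errors of this size.\hfill$\square$

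\end{document}
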